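# Total Variation Universality for Almost Square Linear Equations, with Application to $L_1$ Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether $L_1$ norm minimization removes given outliers from an overdetermined system $Ax\approx b$ depends on the $(m\times n)$ matrix $A$ only through its column space. Let the elements of $A$ be independent copies of a fixed subgaussian variable with mean zero and variance one. If this variable has a bounded density, we show that the column space is within $O((m-n+\log m)/\sqrt m)$ of a uniformly distributed subspace in total variation. The order $\sqrt m$ is sharp: if the fourth moment is not 3, $n\ge m/2$ and $(m-n)/\sqrt m\to\infty$, then the distance tends to one. Without a density, the column space can be coupled to lie within $e^{-\sqrt m}$ of a uniform subspace, with failure probability $O((m-n+\log m)/\sqrt m)$. In both cases, for $1\le k\le\sqrt m/\log^2m$ outliers with fixed positions and signs, the probability of a correct solution is asymptotically a normal distribution function of $m-n$, with an explicit center and with standard deviation $2\sqrt{k\log(m/k)}$.

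**Keywords:** overdetermined linear systems, outliers, 1-norm, random subspaces, total variation, universality

## 1. Introduction

Minimizing the $L_1$ norm of the residual can remove outliers from a linear system exactly. Let $A$ be an $(m\times n)$ matrix, $m>n$, and let

$$b=Ax_c+v, \tag{1}$$

where $k$ elements of $v$ are nonzero. We say that $v$ is *corrected* if $x_c$ is the unique solution of

$$\min_x\|Ax-b\|_1. \tag{2}$$

Rosen, Park, Glick and Zhang [15] asked how large the redundancy $r=m-n$ must be for this to happen with a prescribed probability. They proved a deterministic sufficient condition and found it pessimistic. They then fitted a logistic formula in $r$ to experiments with random elements in $[-9,9]$, and obtained the rule $r\ge22+2k$ for $n\le40$. As they observe, errors in the matrix can be absorbed into $v$. Here $A$ is always the matrix actually used in (2).

The outcome depends on $A$ only through its column space. For Gaussian $A$ this space is uniformly distributed, and much is known. A redundancy of order $k\log(m/k)$ suffices [7, 17], the threshold for small $k/m$ is about $2k\log(m/k)$ [8], and the transition has a normal profile [1, 10]. For other distributions, the universality theorems of [5, 14] locate a threshold to within $o(m)$ equations. This does not resolve almost square systems, in which the entire redundancy is much smaller than $m$. Results on non-Gaussian measurement matrices in compressed sensing do not apply directly either. They would require independent elements in a matrix whose *null space* is the column space of $A$.

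We compare the column spaces themselves. Throughout, the elements of $A$ are independent copies of a variable $\xi$ with

$$E\xi=0,\qquad E\xi^2=1,\qquad E\exp(\xi^2/K^2)\le2. \tag{3}$$

Symmetry is not assumed. Let $\mathrm{TV}(m,n)$ be the total variation distance between the law of the column space and the uniform law on $n$-dimensional subspaces of $\mathbf R^m$. For a fixed $\xi$ with a bounded density, it is shown in the next section (Theorem 2.1) that

$$\mathrm{TV}(m,n)=O\Big(\frac{r+\log m}{\sqrt m}\Big). \tag{4}$$

Thus, for $r=o(\sqrt m)$, *every* measurable property of the column space has asymptotically its Gaussian probability. If also $E\xi^4\ne3$, as for a uniform distribution, and $\sqrt m\le r\le m/2$, then Theorem 2.2 gives

$$\mathrm{TV}(m,n)=1-O(\sqrt m/r). \tag{5}$$

For such laws, universality in total variation therefore ends at redundancy of order $\sqrt m$. For discrete $\xi$ the distance is always one. Theorem 2.3 replaces (4) in that case by an exponentially accurate coupling.

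The closest earlier result known to us is that of Nguyen and Vu [13], for $r=1$. They estimate the extreme coordinates of the unit normal to the column space. They also prove asymptotic normality of $m^c$ of its coordinates, for a small $c>0$, and of a fixed linear functional when $\xi$ is symmetric. For bounded densities, (4) shows that the whole normal vector, taken with a random sign, is within $O(\log m/\sqrt m)$ of uniform on the sphere.

The question of [15] is taken up in §3. For any fixed $\xi$ satisfying (3), and $1\le k\le\sqrt m/\log^2m$ errors with fixed positions and signs, the probability of a correct solution is

$$\Phi\Big(\frac{m-n-\mu}{2\sqrt{k\log(m/k)}}\Big)+o(1). \tag{6}$$

Here $\Phi$ is the normal distribution function, and $\mu\sim2k\log(m/k)$ is given explicitly. We also prove, for every $r$ and with probability $1-Ce^{-cr}$, that the column space satisfies the optimal inequality of Garnaev and Gluskin [9]. The estimates for sign matrices in [2, 16] involve higher powers of $m/r$.

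The proof of (4) replaces the columns by Gaussian columns, following Lindeberg. Column replacement in total variation has also been used over finite rings [11]. Our main step expresses the $\chi^2$ distance caused by one replacement through the angle between two projected columns. The last few columns need a local limit theorem. Applying a multivariate limit theorem to a few columns, after projecting out the others, is an idea of Tao and Vu [20] that is also used in [13].

## 2. Conditions for a uniformly distributed column space

### 2.1. Adding one column at a time

Positive constants $c,C$ depend only on $K$ and may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm of a matrix or tensor. Put $\kappa=E\xi^4-3$.

Extend the columns of $A$ to independent, identically distributed vectors $a_1,\dots,a_m$. Let $N_d$ be the orthogonal complement of $a_1,\dots,a_{m-d}$, and let $P_d$ be the orthogonal projection onto $N_d$. The column space of $A$ is $N_r^\perp$. If $a$ is the next column and $P_da\neq0$, then

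$$P_{d-1}=P_d-qq^T,\qquad q=P_da/|P_da|. \tag{7}$$

Expectation over $a$ alone is denoted by $E_a$. If $\xi$ has a density, then $\dim N_d=d$ almost surely.

For a vector $a$ with independent coordinates satisfying (3), the variable $x^Ta$ is subgaussian at scale $|x|$, and $\mathrm{Var}(a^TBa)\le C\|B\|^2$. For a fixed projection $P$ of rank $d$, the Hanson–Wright inequality [19] gives

$$\Pr\big(\big||Pa|^2-d\big|>t\big)\le2\exp(-c\min(t^2/d,t)). \tag{8}$$

We use three results of Rudelson and Vershynin [18, Theorems 4.1, 4.3 and 1.1].

**R1.** If $a$ is a column independent of $P_d$, then $\Pr(|P_da|<\epsilon\sqrt d)\le(C\epsilon)^d+Ce^{-cm}$ for all $\epsilon>0$. This is stated there for $d\le cm$, and follows from (8) for larger $d$.

**R2.** There is $\alpha=\alpha(K)\in(0,1)$ such that, for $d\le cm$, the following holds with probability at least $1-e^{-cm}$. Every $\theta\in N_d$ with $|\theta|<\alpha\sqrt m\,e^{\alpha m/d}$ satisfies $\mathrm{dist}(\theta,\mathbf Z^m)\ge\alpha\min(|\theta|,\sqrt m)$.

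**R3.** The least singular value of $A$ is at most $\epsilon(\sqrt m-\sqrt{n-1})$ with probability at most $(C\epsilon)^{r+1}+e^{-cm}$.

**Lemma 2.1.** *For every unit vector $x$, $1\le d\le m$ and $0<\epsilon\le1$,*

$$\Pr\Big(\Big|\frac md|P_dx|^2-1\Big|>\epsilon\Big)\le Ce^{-c\epsilon^2d}. \tag{9}$$

**Proof:** We may assume that $\epsilon^2d$ is large. Consider the step from $P_j$ to $P_{j-1}$, where $P_j$ has rank $j$ and $P_jx\ne0$. With $S=|P_ja|^2$ and $Z=(a^TP_jx)^2/|P_jx|^2$, we have

$$|P_{j-1}x|^2=|P_jx|^2(1-Z/S).$$

Call the step good if $S\ge j/2$ and $Z\le j/4$. A good step preserves the two assumptions on $P_j$. A bad step has conditional probability at most $Ce^{-cj}$.

Put $W_j=-\log(1-Z/S)$ before the first bad step, $W_j=0$ at that step, and $W_j=1/j$ afterwards. At a good step,

$$0\le W_j\le4Z/j,\qquad |W_j-Z/j|\le C(Z^2+Z|S-j|)/j^2 .$$

Given the past, $W_j$ therefore has mean $1/j+O(j^{-3/2})$ and is subexponential at scale $C/j$. Bernstein's inequality for martingales gives

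$$\Big|\sum_{j>d}W_j-\log(m/d)\Big|\le\epsilon/4+C/\sqrt d\le\epsilon/2,$$

except with probability $2e^{-c\epsilon^2d}$. All steps with $j>d$ are good except with probability $Ce^{-cd}$. □

Write $P=P_d$. Applying (9) to the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$ gives, for $i\ne j$ and $0<\epsilon\le1$,

$$\Pr(|P_{ii}-d/m|>\epsilon d/m)+\Pr(|P_{ij}|>\epsilon d/m)\le Ce^{-c\epsilon^2d}. \tag{10}$$

Call $P$ *flat* if $P_{ii}\le2d/m$ for all $i$, and put $T_l=T_l(P)=\sum_{i,j}P_{ij}^l$. For $d\ge C\log m$, it follows that $P$ is flat except with probability $Ce^{-cd}$, and that

$$E(P_{ii}-d/m)^4+EP_{ij}^4\le\frac{Cd^2}{m^4},\qquad E\Big|T_4-\frac{d^4}{m^3}\Big|\le C\Big(\frac{d^{7/2}}{m^3}+\frac{d^2}{m^2}\Big). \tag{11}$$

For $T_3$ we need cancellation between the terms.

**Lemma 2.2.** *If $\xi$ has a density and $C\log m\le d\le\sqrt m$, then $T_3(P_d)\ge0$ and $ET_3(P_d)\le Cd/m$.*

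**Proof:** Let $P=P_j$, $j\ge d$, and $W=\sum_i(Pe_i)^{\otimes3}$, so that $T_3(P_j)=\|W\|^2$. Denote contraction by brackets. By (7),

$$T_3(P_{j-1})=\|W\|^2-3\|W[q]\|^2+3\|W[q,q]\|^2-W[q,q,q]^2 .$$

We have $E_a\|W[a]\|^2=\|W\|^2$ and $E_a\|W[a]\|^4\le C\|W\|^4$. With $S=|Pa|^2$, the inequality $1/S\ge1/j-(S-j)/j^2$ gives

$$E_a\|W[q]\|^2\ge(1/j-Cj^{-3/2})\|W\|^2.$$

The vector $W[a,a]$ has total variance at most $C\|W\|^2$. Its mean is $Pw$, where $w_i=P_{ii}$. Separating the event $S<j/2$, we obtain

$$E_a\|W[q,q]\|^2\le C(\|W\|^2+|Pw|^2)/j^2.$$

By (9) and (11),

$$E|Pw|^2\le2(j/m)^2E|P\mathbf 1|^2+2\sum_iE(P_{ii}-j/m)^2\le Cj^2/m.$$

Hence $ET_3(P_{j-1})\le(1-3/j+Cj^{-3/2})ET_3(P_j)+C/m$. Since $T_3(P_m)=m$, iteration gives

$$ET_3(P_d)\le Cd^3/m^2+(C/m)\sum_{j\ge d}(d/j)^3\le Cd/m.\qquad\square$$

### 2.2. Sufficient condition

Assume now that, for some $L\ge1$,

$$\xi\text{ has a density bounded by }L,\qquad |Ee^{it\xi}|\le\tfrac12\quad\text{for }|t|\ge L. \tag{12}$$

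By the Riemann–Lebesgue lemma, every bounded density satisfies (12) for some $L$.

Let $R=\lceil C_0(r+\log m)\rceil$. In the next two lemmas we assume

$$R\le\epsilon_0\sqrt m,\qquad R\log L\le\epsilon_0m. \tag{13}$$

The constant $C_0$ is chosen large, and then $\epsilon_0$ small, both in terms of $K$.

For $r\le d\le m$, let $\lambda_d$ be the law of a uniformly chosen $r$-dimensional subspace of $N_d$. Then $\lambda_m$ is uniform and $\lambda_r$ is the law of $N_r$.

**Lemma 2.3.** *For $R<d\le m$,*

$$d_{TV}(\lambda_d,\lambda_{d-1})^2\le C\Big(\frac r{dm^2}+\frac{r^2}{m^3}\Big).$$

**Proof:** *Reduction to an angle.* Fix $N_d$ and write $P=P_d$. The vector $q$ in (7) has a density $g$ relative to the uniform law on the unit sphere of $N_d$. A uniform $r$-dimensional subspace $V$ of $N_{d-1}$ then has a density $\bar g$ relative to the uniform law on $r$-dimensional subspaces of $N_d$. Here $\bar g(V)$ is the average of $g$ over the unit sphere of $N_d\cap V^\perp$.

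Thus $\int\bar g^2=Eg(x)g(x')$, where $V$ is uniform and $x,x'$ are chosen independently and uniformly on that sphere. The pair $(x,x')$ is rotation invariant, and its inner product has density proportional to $(1-t^2)^{(d-r-3)/2}$. For independent uniform unit vectors of $N_d$, the exponent is $(d-3)/2$. Therefore $\int\bar g^2=E[F(a,a')\mid N_d]/I$, where $a,a'$ are independent new columns,

$$F=(1-t^2)^{-r/2},\qquad t^2=\frac{(a^TPa')^2}{(a^TPa)(a'^TPa')}, \tag{14}$$

and $I\ge1$ is the mean of $F$ for Gaussian $a,a'$. The Cauchy–Schwarz inequality and averaging over $N_d$ give

$$d_{TV}(\lambda_d,\lambda_{d-1})^2\le EF-I. \tag{15}$$

*Truncation.* Let $F_0=F\,1\{t^2\le1/2\}$. We have $\Pr(t^2>1/2)\le Ce^{-cd}$ and $F=(|P_da'|/|P_{d-1}a'|)^r$. Put $\Lambda=|P_{d-1}a'|/\sqrt{d-1}$.

By the Cauchy–Binet formula, an orthonormal basis matrix of $N_{d-1}$ has a maximal minor of modulus at least $m^{-(d-1)/2}$. Conditioning on the coordinates of $a'$ outside that minor shows that $P_{d-1}a'$ has density at most $(L\sqrt m)^{d-1}$ on $N_{d-1}$. Hence $\Pr(\Lambda<\epsilon)\le(CL\sqrt m\,\epsilon)^{d-1}$. Combining this with R1 gives

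$$\Pr(\Lambda<\epsilon)\le\min(1,C\epsilon)^{d-1}+Ce^{-cm}\min(1,CL\sqrt m\,\epsilon)^{(d-1)/2}.$$

Since $d-1\ge16r$, integration and (13) give

$$E\Lambda^{-4r}\le C^r+Ce^{-cm}(CL\sqrt m)^{4r}\le C^r.$$

Also $E(|P_da'|^2/d)^{2r}\le C^r$ by (8). It follows that $EF^2\le C^r$, and so $E(F-F_0)\le C^re^{-cd}\le m^{-3}$.

Let $\nu$ be the law of $\xi$ and $\gamma$ the standard normal law. If either argument is Gaussian, the mean of $F_0$ over that argument is a constant, which is at most $I$. Consequently,

$$EF-I\le m^{-3}+E\iint F_0\;d(\nu^m-\gamma^m)\,d(\nu^m-\gamma^m). \tag{16}$$

*Expansion.* Let $\bar\nu$ be the average of the laws of $\xi$ and $-\xi$, and put $\omega=\nu-\bar\nu$. Telescoping twice shows that, on even functions,

$$\nu^m-\gamma^m=\sum_i\bar\nu^{\,i-1}\otimes(\bar\nu-\gamma)\otimes\gamma^{m-i}+\sum_{i<j}\bar\nu^{\,i-1}\otimes\omega\otimes\bar\nu^{\,j-i-1}\otimes\omega\otimes\nu^{m-j}.$$

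The omitted terms $\bar\nu^{\,i-1}\otimes\omega\otimes\bar\nu^{\,m-i}$ are odd measures. Since $F_0$ is even in each argument, we may use this expansion twice in (16).

Call a coordinate *active* if its factor is $\bar\nu-\gamma$ or $\omega$, and give it order $o=4$ or $o=3$ respectively. An active factor annihilates polynomials of degree less than its order.

Consider one of the resulting terms, with active index sets $J$ for $a$ and $J'$ for $a'$. Let $u,u'$ be the random vectors formed by the inactive coordinates, with zeros in the active positions. Put

$$\Theta=\frac{|u^TPu'|}d+\frac{\sqrt m}d\Big(\sum_{i\in J}|(Pu')_i|+\sum_{j\in J'}|(Pu)_j|\Big)+\frac md\sum_{i\in J,\ j\in J',\ i\ne j}|P_{ij}|.$$

By (8), (10) and the subgaussian bound for linear forms, $\Pr(\Theta>\epsilon)\le Ce^{-c\epsilon^2d}$ for $0<\epsilon\le1$. Let $\eta=1/100$. Let $\mathcal G$ be the event that $P$ is flat, that $\Theta\le\eta$, and that $|Pu|^2$ and $|Pu'|^2$ lie in $[d/2,2d]$. Then $\Pr(\mathcal G^c)\le Ce^{-cd}$.

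Let each active coordinate range over a complex disc about zero. Its radius is $\rho=\eta\sqrt m\,r^{-1/4}$ if its index lies in $J\cap J'$, and $\rho=\eta\sqrt m$ otherwise. Let $\chi=1$ if $J\cap J'\neq\emptyset$, and $\chi=0$ otherwise. On $\mathcal G$, throughout this polydisc,

$$|a^TPa|,\ |a'^TPa'|\ge d/4,\qquad |a^TPa'|\le d(\Theta+4\eta^2\chi/\sqrt r).$$

So $|t^2|\le32\Theta^2+\chi/(4r)\le1/2$. Thus $F$ is analytic on the polydisc, equals $F_0$ at its real points, and satisfies

$$|F-1|\le H:=C(r\Theta^2+\chi)e^{32r\Theta^2}.$$

Because $d\ge C_0r$, the tail bound for $\Theta$ gives $E[H;\mathcal G]\le C(r/d+\chi)$.

We may replace $F_0$ by $F_0-1$, since active factors have total mass zero. For an active factor $\beta$ of order $o$, and every $l\ge0$,

$$\Big|\int_{|s|\le\rho/2}s^l\,d\beta\Big|\le C(\rho/2)^{l-o}.$$

For $l\ge o$ this follows from the bound on the absolute moment of order $o$. For $l<o$, pass first to the complementary set. Cauchy's estimates for the Taylor coefficients now bound the integral of $F-1$ over the box $\prod[-\rho/2,\rho/2]$ by $CH\prod\rho^{-o}$.

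The complement of the box and the event $\mathcal G^c$ contribute at most $C2^{r/2}(e^{-cm/\sqrt r}+e^{-cd})\le m^{-7}$. Hence the modulus of our term is at most

$$C(r/d+\chi)\,r^{2|J\cap J'|}\,m^{-|J|-|J'|-2}+m^{-7}. \tag{17}$$

For given cardinalities of $J$, $J'$ and $J\cap J'$, there are at most $Cm^{|J|+|J'|-|J\cap J'|}$ terms. The right side of (16) is therefore at most

$$Cm^{-2}\big(r/d+r^2/m+r^4/m^2\big).$$

Since $r^2\le m$, the lemma follows from (15). □

**Lemma 2.4.** $d_{TV}(\lambda_R,\lambda_r)\le CR/\sqrt m$.

**Proof:** Fix $N_R$ such that $P=P_R$ is flat, the conclusion of R2 holds, and $T_3\le\epsilon_0/R$. By Lemma 2.2 and (13), the excluded event has probability at most $CR/\sqrt m$.

Let $U$ be an $(m\times R)$ orthonormal basis matrix of $N_R$, with rows $u_i$. Let $f$ be the density of $U^Ta$, and let $\gamma$ now denote the standard normal density on $\mathbf R^R$. Put $h^2=\int(\sqrt f-\sqrt\gamma)^2$. If the remaining $R-r$ projected columns were Gaussian, $N_r$ would be uniform in $N_R$. Squared Hellinger distance is subadditive over products, so the conditional total variation distance is at most $\sqrt R\,h$. By (11) and Lemma 2.2, it suffices to prove

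$$h^2\le C(T_3+T_4+R/m). \tag{18}$$

*Large frequencies.* Put $\varphi_s(t)=Ee^{(s+it)\xi}/Ee^{s\xi}$. Take real $s_i$ with $|s_i|\le c_1$, a small constant, and let $\Psi(y)=\prod_i|\varphi_{s_i}(u_i\cdot y)|$. We claim that

$$\Psi(y)\le\exp(-c\min(|y|^2,m)),\qquad y\in\mathbf R^R. \tag{19}$$

We symmetrize as in [18, §3]. Let $\zeta=\xi-\xi'$, where $\xi'$ is an independent copy of $\xi$. The event $\mathcal B=\{|\xi|,|\xi'|\le C,\ |\zeta|\ge1\}$ has probability at least $c$, and

$$1-|\varphi_s(t)|^2=\frac{E[(1-\cos t\zeta)e^{s(\xi+\xi')}]}{(Ee^{s\xi})^2}\ge cE[\mathrm{dist}(t\zeta/2\pi,\mathbf Z)^2;\mathcal B].$$

Summing over $i$ and applying R2 proves (19) for $|y|\le c\sqrt m\,e^{\alpha m/R}$.

For larger $y$, apply R2 to $\theta=\sqrt m\,Uy/|y|$. It gives $\sum\min(\theta_i^2,1)\ge\alpha^2m$, so at least $\alpha^2m/2$ indices have $|\theta_i|\ge\alpha/2$. For these indices, $|u_i\cdot y|\ge ce^{\alpha m/R}\ge L$ by (13). Since $|\varphi_s-\varphi_0|\le C|s|$, their factors in $\Psi$ are at most $3/4$ by (12). This proves (19).

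By (12) and Plancherel's theorem, $\int|\varphi_s|^2\le CL$. We use the geometric Brascamp–Lieb inequality, as in [3]. It states that

$$\int\prod_i f_i(w_i\cdot y)^{c_i}\,dy\le\prod_i\Big(\int f_i\Big)^{c_i}$$

for $f_i\ge0$, $c_i>0$ and unit vectors $w_i$ with $\sum c_iw_iw_i^T$ equal to the identity. Omit any zero rows, and take $c_i=|u_i|^2\le1/4$, $w_i=u_i/|u_i|$ and $f_i(t)=|\varphi_{s_i}(|u_i|t)|^{1/(2c_i)}$. This gives

$$\int\Psi^{1/2}\le\prod_i(CL/\sqrt{c_i})^{c_i}\le(CL\sqrt m)^R.$$

Let $B$ be the ball of radius $C_1\sqrt R$, with $C_1$ large. From (13) and (19),

$$\int_{B^c}\Psi\le\int_{B^c}e^{-c|y|^2}dy+e^{-cm/2}(CL\sqrt m)^R\le e^{-2R}. \tag{20}$$

By (8), we may also assume that $f$ and $\gamma$ each give $B^c$ mass at most $e^{-R}$.

*Inversion.* For $x,y\in B$ and $z=x+iy$, flatness gives $|u_i\cdot z|\le C\epsilon_0$. Hence $Ee^{z\cdot U^Ta}=\exp(z\cdot z/2+\Delta(z))$, where the dot product is bilinear and

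$$\Delta=\frac{E\xi^3}6\Delta_3+\frac\kappa{24}\Delta_4+O\Big(\sum_i|u_i\cdot z|^5\Big),\qquad\Delta_l=\sum_i(u_i\cdot z)^l.$$

In particular, $|\Delta|\le C\epsilon_0R\le R$. Fourier inversion of the density tilted by $x$ gives

$$\frac{f(x)}{\gamma(x)}=(2\pi)^{-R/2}\int Ee^{(x+iy)\cdot U^Ta}\,e^{-|x|^2/2-ix\cdot y}\,dy=\int_Be^{\Delta(x+iy)}\gamma(y)\,dy+O(e^{-R})$$

for $x\in B$. The last step uses (20) with $s_i=u_i\cdot x$.

Now let $x,y$ be independent standard normal vectors, and set $\Delta=0$ outside $B\times B$. Then

$$h^2\le2E|e^\Delta-1|^2+Ce^{-R}\le2\|\Delta\|_{L^4}^2\big(Ee^{4|\Delta|}\big)^{1/2}+Ce^{-R}. \tag{21}$$

We have $E|\Delta_l|^2=2^ll!\,T_l$. Gaussian hypercontractivity gives $\|\Delta_l\|_{L^p}\le Cp^{l/2}\sqrt{T_l}$ for $l=3,4$. The remainder has $L^4$ norm at most $Cm(R/m)^{5/2}\le C\sqrt{R/m}$. Thus

$$\|\Delta\|_{L^4}^2\le C(T_3+T_4+R/m).$$

It remains to bound the exponential moment. The function $(\sum|u_i\cdot z|^4)^{1/4}$ has mean at most $C(R^2/m)^{1/4}$ and Lipschitz constant at most $(2R/m)^{1/4}$. Also $|\Delta|\le C|\Delta_3|+C\sum|u_i\cdot z|^4$. For $1\le p\le R$, Gaussian concentration therefore gives

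$$\|\Delta\|_{L^p}\le C\big(p^{3/2}\sqrt{T_3}+R^2/m+p^2R/m\big)\le C\sqrt{\epsilon_0}\,p.$$

For $p>R$ the final bound follows from $|\Delta|\le C\epsilon_0R$. The constant $C$ does not depend on $\epsilon_0$, so $Ee^{4|\Delta|}\le2$ when $\epsilon_0$ is small. Now (21) gives (18). □

**Theorem 2.1.** *If $\xi$ satisfies (3) and (12), then for all $m>n\ge1$,*

$$\mathrm{TV}(m,n)\le C(r+\log m)\Big(\frac1{\sqrt m}+\frac{\log L}m\Big). \tag{22}$$

**Proof:** If (13) fails, the right side exceeds one for a suitable $C$. Otherwise Lemmas 2.3 and 2.4 give

$$d_{TV}(\lambda_m,\lambda_r)\le C\sum_{d=R+1}^m\Big(\frac{\sqrt r}{m\sqrt d}+\frac r{m^{3/2}}\Big)+\frac{CR}{\sqrt m}\le\frac{CR}{\sqrt m}.\qquad\square$$

### 2.3. Necessary condition

We next show that the column space reveals the fourth moment once $r$ is much larger than $\sqrt m$, provided that $n$ is not too small. The statistic is

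$$V_d=\sum_i\big((P_d)_{ii}-d/m\big)^2.$$

For $d=r$ it measures the spread of the leverages of the rows of $A$.

**Theorem 2.2.** *Let $\xi$ satisfy (3) and have a density. For $\sqrt m\le r<m$,*

$$E\Big|V_r-\frac{2rn}{m^2}-\frac{\kappa r^2n}{m^3}\Big|\le\frac{Cr}{m^{3/2}}. \tag{23}$$

*If $\kappa\ne0$, then $\mathrm{TV}(m,n)\ge1-Cm^{3/2}/(|\kappa|rn)$.*

**Proof:** The second assertion follows from Markov's inequality and (23), applied both to $\xi$ and to a Gaussian variable. To prove (23), we may assume that $m$ is large. Consider a step with $d>r$, and put

$$P=P_d,\quad P'=P_{d-1},\quad X=Pa,\quad S=|X|^2,$$

$$D=\mathrm{diag}(P_{ii}-d/m),\quad\Gamma=\mathrm{diag}(q_i^2-1/m),\quad M=PDP,\quad Y_d=\|M\|^2.$$

Then $\mathrm{tr}\,M=V_d$, and the step replaces $D$ by $D-\Gamma$.

The events that $P$ is not flat or that $S<d/2$ have probability at most $Ce^{-c\sqrt m}$. The quantities to be estimated have moments bounded by powers of $m$. These events therefore contribute $O(m^{-10})$ in expectation, and we omit their contributions.

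We record two estimates. First, for flat $P$, Schur's inequality bounds the operator norm of the elementwise power $P^{\circ l}$ by $(2d/m)^{l-1}$. In particular, the map $w\mapsto P\,\mathrm{diag}(w)P$ and its adjoint have norm at most $\sqrt{2d/m}$.

Second, let $B=PBP$ be symmetric and independent of $a$. Then $q^TBq-\mathrm{tr}\,B/d=a^T\tilde Ba/S$, where $\tilde B=B-(\mathrm{tr}\,B/d)P$ has trace zero and $\|\tilde B\|\le\|B\|$. Comparing $1/S$ with $1/d$ gives

$$\Big|E_aq^TBq-\frac{\mathrm{tr}\,B}d\Big|\le\frac{C\|B\|}{d^{3/2}},\qquad E_a\Big(q^TBq-\frac{\mathrm{tr}\,B}d\Big)^2\le\frac{C\|B\|^2}{d^2}. \tag{24}$$

*A bound for $Y_d$.* We have

$$Y_{d-1}=\|P'MP'\|^2-2\langle P'MP',\Gamma\rangle+\|P'\Gamma P'\|^2.$$

The first term equals $Y_d-2|Mq|^2+(q^TMq)^2$. By (24), its conditional mean is at most

$$(1-2/d+Cd^{-3/2})Y_d+CV_d^2/d^2.$$

For the second term, note that $|\langle P'MP'-M,\Gamma\rangle|\le3|Mq||\Gamma q|$, with $E_a|Mq|^2\le CY_d/d$ and $E_a|\Gamma q|^2\le C/m^2$. Also $\langle M,\Gamma\rangle=q^TBq-V_d/m$, where $B=P\,\mathrm{diag}(M_{ii})P$. This matrix has trace $Y_d+dV_d/m$ and norm at most $(2d/m)\sqrt{Y_d}$. Hence

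$$E_a\langle P'MP',\Gamma\rangle\ge\frac{Y_d}d-\frac Cm\sqrt{\frac{Y_d}d}\ge\frac{7Y_d}{8d}-\frac C{m^2}.$$

For the third term, use $\|P'\Gamma P'\|\le\|P\Gamma P\|$ and

$$S\Gamma_{ii}=(X_i^2-P_{ii})+D_{ii}-(S-d)/m.$$

The covariance matrix of $(X_i^2)$ is $2H+\kappa H^2$, where $H=P^{\circ2}$. Since $\mathrm{tr}(2H^2+\kappa H^3)\le CT_4$, the third term has conditional mean at most $C(T_4+Y_d+d^2/m^2)/d^2$.

By (11) and $d\ge\sqrt m$, we have $EV_d^2\le Cd^2/m^2$ and $ET_4\le Cd^4/m^3$. Altogether,

$$EY_{d-1}\le\Big(1-\frac7{2d}\Big)EY_d+\frac{Cd^2}{m^3}.$$

Since $Y_m=0$, iteration gives

$$EY_d\le Cd^3/m^3. \tag{25}$$

*The fourth powers.* Let $Z=\sum X_i^4$, so that $\sum q_i^4=Z/S^2$. Its conditional mean is

$$\bar Z=3d^2/m+3V_d+\kappa T_4\le Cd^2/m.$$

A polynomial $f$ of degree at most four satisfies $\mathrm{Var}f(\xi)\le C\sum_{l=1}^4(Ef^{(l)}(\xi))^2$, because these four means determine its nonconstant coefficients through a triangular system. Apply this to each coordinate in the Efron–Stein inequality. With powers of $X$ taken elementwise,

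$$\mathrm{Var}_aZ\le C\sum_{l=1}^4E_a\big|P^{\circ l}X^{4-l}\big|^2\le C\sum_{l=1}^4m(d/m)^{l+2}\le Cd^3/m^2.$$

Now write $Z/S^2-\bar Z/d^2=(Z-\bar Z)/S^2+\bar Z(S^{-2}-d^{-2})$. For $S\ge d/2$,

$$|S^{-2}-d^{-2}|\le\frac{C|S-d|}{d^3},\qquad S^{-2}-d^{-2}=-\frac{2(S-d)}{d^3}+O\Big(\frac{(S-d)^2}{d^4}\Big).$$

It follows that $Z/S^2-\bar Z/d^2$ has conditional mean $O(1/(md))$ and conditional second moment $O(1/(m^2d))$. By (11), also

$$E|\bar Z/d^2-3/m-\kappa d^2/m^3|\le Cm^{-3/2}.$$

*Summation.* We have $V_{d-1}=V_d-2q^TMq+\sum q_i^4-1/m$. Combining the last estimates with (24) and (25) gives

$$V_{d-1}=\Big(1-\frac2d\Big)V_d+\frac2m+\frac{\kappa d^2}{m^3}+\zeta_d, \tag{26}$$

where $E|E_a\zeta_d|\le Cm^{-3/2}$ and $E\,\mathrm{Var}_a\zeta_d\le Cd/m^3$. Since $V_m=0$,

$$V_r=r(r-1)\sum_{d=r+1}^m\frac{2/m+\kappa d^2/m^3+\zeta_d}{(d-1)(d-2)}.$$

The deterministic part is $2rn/m^2+\kappa r^2n/m^3+O(r/m^2)$. The conditional means of the $\zeta_d$ contribute at most $Cr/m^{3/2}$ in expected absolute value. The rest is a sum of martingale differences, with variance at most

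$$Cr^4\sum_{d>r}d^{-3}m^{-3}\le Cr^2/m^3.$$

This proves (23). □

### 2.4. Modified sufficient condition

Since (22) depends on $L$ only through $\log L$, an exponentially small perturbation extends it to laws without a density.

**Theorem 2.3.** *Let $\xi$ satisfy (3), and let $G$ be a standard Gaussian $(m\times n)$ matrix.*

*(a) The matrices $A$ and $G$ can be coupled so that the projections onto their column spaces differ by at most $e^{-\sqrt m}$ in operator norm, except with probability $C(r+\log m)/\sqrt m$.*

*(b) Let $\mathcal E$ be a Borel set of matrices, membership in which depends only on the column space. Suppose that membership is locally constant on $\{f\ne0\}$, where $f$ is a nonconstant homogeneous polynomial in the matrix elements. Then*

$$|\Pr(A\in\mathcal E)-\Pr(G\in\mathcal E)|\le C(r+\log m)\Big(\frac1{\sqrt m}+\frac{\log\deg f}m\Big). \tag{27}$$

**Proof:** Let $G'$ be an independent Gaussian matrix, and put $A_\sigma=(A+\sigma G')/\sqrt{1+\sigma^2}$ for $0<\sigma\le1$. Its elements satisfy (3) with $CK$ in place of $K$, and (12) with $L=2/\sigma$. We can therefore couple $G$ to have the same column space as $A_\sigma$, with failure probability bounded by (22).

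Except with probability $C/m$, the operator norm of $G'$ is at most $m$ and, by R3, the least singular value of $A$ is at least $m^{-2}$. Each unit vector in the column space of $A$ is then within $\sigma m^3$ of the column space of $A_\sigma$. The dimensions agree, so the projections differ by at most $\sigma m^3$. Taking $\sigma=m^{-3}e^{-\sqrt m}$ proves (a).

For (b), take $\sigma=1/(m^6\deg f)$. Outside the same exceptional events, $G-P_rG$ has the column space of $A$, and $\|P_rG\|\le\sigma m^3\|G\|$. By [6], a standard Gaussian vector $G\in\mathbf R^N$ lies within $\eta\|G\|$ of the zero set of a nonzero homogeneous polynomial $f$ with probability at most $CN\eta\deg f$. Except with further probability $C/m$, the segment from $G$ to $G-P_rG$ thus avoids $\{f=0\}$. In that case $G$ and $A$ are both in $\mathcal E$ or both outside it. □

## 3. Probability of a correct solution

Let $s\in\{-1,0,1\}^m$ be the sign pattern of $v$ in (1). The objective in (2) is convex and piecewise linear. Hence $v$ is corrected if and only if $A$ has rank $n$ and

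$$\sum_{i:\,s_i=0}|y_i|-\sum_is_iy_i>0 \tag{28}$$

for every nonzero $y$ in its column space. Let $\mathcal S(A)$ be the set of all corrected sign patterns. We first compare this entire set with its Gaussian counterpart.

**Theorem 3.1.** *Under (3),*

$$d_{TV}\big(\mathcal S(A),\mathcal S(G)\big)\le C(r+\log m)\Big(\frac1{\sqrt m}+\frac{r\log m}m\Big). \tag{29}$$

*If (12) holds, then $r\log m$ may be replaced by $\log L$.*

**Proof:** The second assertion follows from Theorem 2.1. For the first, suppose that all $(n\times n)$ minors of $A$ are nonzero. For a set $J$ of $n-1$ rows, let $y^J_i$ be the determinant formed by these rows and row $i$. The vector $y^J$ lies in the column space.

The intersection of the column space with any orthant is a cone generated by some of the vectors $\pm y^J$. The left side of (28) is linear on each orthant, so it suffices to test these vectors. At $\pm y^J$ its value is one of the $2^{r+1}$ sums $\sum_{i\notin J}\pm y_i^J$. Each such sum is a nonzero homogeneous polynomial of degree $n$ in $A$.

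Let $f$ be the product of all these sums and all $(n\times n)$ minors. Then $\mathcal S(A)$ is locally constant on $\{f\ne0\}$, and $\log\deg f\le Cr\log m$. Now apply (27). □

To evaluate the probability for one pattern, let $g$ be standard normal and define

$$\mu=\min_{t\ge0}\big\{k(1+t^2)+(m-k)E(|g|-t)_+^2\big\},\qquad\ell=\log(m/k). \tag{30}$$

**Theorem 3.2.** *Fix $\xi$ satisfying (3). As $m\to\infty$,*

$$\Pr(s\in\mathcal S(A))=\Phi\Big(\frac{m-n-\mu}{2\sqrt{k\ell}}\Big)+o(1),\qquad\mu=k\big(2\ell-3\log\ell+3-\log4\pi+o(1)\big).$$

*This holds uniformly in $1\le n<m$ and in deterministic patterns $s$ with $k$ nonzero elements, $1\le k\le\sqrt m/\log^2m$.*

**Proof:** We argue along an arbitrary sequence $k=k(m)$ in this range. The Gaussian case belongs to the theory of [1, 10], and we include the calculation needed here.

Let $\mathcal C$ be the closed convex cone on which the left side of (28) is nonpositive. Let $Q$ be the integer random variable whose probabilities are the intrinsic volumes of $\mathcal C$. By the Crofton formula and the interlacing inequalities of [1],

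$$\Pr(Q<r)\le\Pr(s\in\mathcal S(G))\le\Pr(Q\le r).$$

Let $W$ be the squared length of the projection of a standard normal vector $(g_i)$ onto $\mathcal C$. By the conic Steiner formula [12], $W$ has the law of a $\chi^2$ variable with $Q$ degrees of freedom. Computing the distance to the polar cone gives $W=\min_{t\ge0}J(t)$, where

$$J(t)=\sum_{s_i\ne0}(g_i+ts_i)^2+\sum_{s_i=0}(|g_i|-t)_+^2.$$

The minimizer $\tau$ in (30) satisfies $k\tau=(m-k)E(|g|-\tau)_+$ and tends to infinity. For each fixed $j$,

$$E(|g|-\tau)_+^j\sim\sqrt{2/\pi}\;j!\,\tau^{-j-1}e^{-\tau^2/2}.$$

Hence $\tau^2=2\ell-3\log\ell-\log4\pi+o(1)$. Also $(m-k)E(|g|-\tau)_+^2\sim2k$ and $(m-k)E(|g|-\tau)_+^4=o(k)$. This gives the expansion of $\mu$.

By strong convexity, $0\le J(\tau)-W\le J'(\tau)^2/(4k)$. The right side has bounded mean, since $J'(\tau)$ has mean zero and variance $O(k)$. Moreover, $J(\tau)-\mu-2\tau\sum s_ig_i$ has mean zero and variance $O(k)$. Therefore $(W-\mu)/(\tau\sqrt k)$ converges in law to $N(0,4)$.

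Realize $W$ as a $\chi^2$ variable given $Q$. Since $E(W-Q)^2=2EQ\le2\mu$ and $\mu\sim k\tau^2$, we have $Q/(k\tau^2)\to1$ in probability. Given $Q$, the variable $(W-Q)/(\tau\sqrt k)$ is thus asymptotically $N(0,2)$. Dividing characteristic functions shows that $(Q-\mu)/(\tau\sqrt k)$ converges to $N(0,2)$. As $2k\tau^2\sim4k\ell$, the assertion holds for Gaussian matrices, uniformly in $n$.

For $r\le\lceil2\mu\rceil=O(\sqrt m/\log m)$, the bound (29) tends to zero, so the assertion holds for $A$ as well. Deleting a column preserves a corrected pattern. Hence both sides tend to one, uniformly for larger $r$. □

For larger numbers of errors, Lemma 2.1 still gives a redundancy of the Gaussian order.

**Theorem 3.3.** *Let $\xi$ satisfy (3), and let $m>n\ge1$. With probability at least $1-Ce^{-cr}$, every $y$ in the column space of $A$ satisfies*

$$|y|\le C\sqrt{\frac{\log(em/r)}r}\;\|y\|_1, \tag{31}$$

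*and every $v$ with at most $cr/\log(em/r)$ nonzero elements is corrected.*

**Proof:** By R3, we may assume that $A$ has rank $n$. Put $l=\lfloor c_2r/\log(em/r)\rfloor$, with $c_2$ small. The assertions are trivial if $l=0$. Otherwise apply (9) to a $1/4$-net of the unit vectors supported on each set of $l$ coordinates, as in [4]. There are at most $(9em/l)^l$ points. With the required probability,

$$\tfrac12|x|\le\sqrt{m/r}\;|P_rx|\le2|x|$$

for every $x$ with at most $l$ nonzero elements.

Split $y$ into blocks $y^0,y^1,\dots$ of $l$ elements, in decreasing order of modulus. Then $\sum_{j\ge1}|y^j|\le\|y\|_1/\sqrt l$. Since $P_ry=0$, also $|y^0|\le4\sum_{j\ge1}|y^j|$. Thus $|y|\le5\|y\|_1/\sqrt l$, which is (31). Any $k<l/100$ elements of a nonzero $y$ therefore carry less than half of its $L_1$ norm, and (28) follows. □

Theorem 3.2 gives the limiting form of the empirical formula of [15], in the stated range of $k$. The profile is normal, and each outlier costs about $2\log(m/k)$ extra equations, whichever law satisfying (3) generates the matrix. This agrees qualitatively with the slow growth in $n$ of the parameters fitted there. It also shows that no rule independent of $n$, such as $m-n\ge22+2k$, can hold for all $n$, even when $k=1$.

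Our constants have not been computed, so these results do not replace the numerical values of [15] for $n\le40$. We have not determined the limiting distance when $r/\sqrt m$ tends to a positive constant, or the threshold when $E\xi^4=3$.
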